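# Which tables permit efficient enumeration of instantiations? Dichotomies for binary and for generic tables

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$ best instantiations of a probabilistic network can be listed efficiently if its graph is close to a tree, or if optimization stays easy when variables are clamped. We study networks with arbitrary graphs, built from weighted copies of a fixed finite set of rational cost tables. For binary variables we obtain a complete dichotomy: either the $k$ best instantiations can be computed in time polynomial in $k$ and the size of the network, or computing the three best is NP-hard. For any number of states, and finite-valued tables outside an algebraic hypersurface, either the $k$ best can be computed in polynomial time or computing the single best is NP-hard. The hardness statements come from known classifications. Our contribution is the algorithms, which cover cases where clamping one variable makes optimization NP-hard. The main tool extends the polynomial bound on near-minimum cuts to every cost threshold, for a class of tables that we call *repairable*. Under the Exponential Time Hypothesis, the exponent of $k$ must depend on the tables, and some tractable sets of tables admit no polynomial-delay algorithm.

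## 1 INTRODUCTION

Diagnosis systems often examine hypotheses one after another, starting with the most probable. In model-based diagnosis a hypothesis assigns a nominal or failure mode to every component. A generator proposes hypotheses in order of prior probability, and a separate procedure tests them against the observations. When failures are dependent, the generator must rank the instantiations of a Bayesian network.

Srinivas and Nayak [1996] solved this ranking problem for singly connected networks, in time polynomial in the network size and the number $k$ of instantiations produced. On other networks their method pays for every joint state of a loop cutset. They closed by proposing to rank the solutions of constraint satisfaction problems as well.

If the graph is unrestricted, the tables must be restricted, because even the first instantiation is NP-hard to find in general [Shimony, 1994]. The standard sufficient condition is due to Lawler [1972]: ranking is easy if optimization is easy under arbitrary clamping of variables. Failure models show that this condition asks too much. Their best instantiation is typically the one in which everything works, yet clamping a single component to a failure mode can leave an NP-hard problem. A generator might never have to solve that problem, or might meet it only after a great many other instantiations.

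This raises the question of which tables permit efficient ranking on all graphs. We answer it in two settings. In both, the network is a weighted sum of rational cost tables from a fixed finite set $\Gamma$, and evidence is available only if it can be expressed with those tables.

- **Binary variables, arbitrary tables.** Either the $k$ best instantiations can be computed in time polynomial in the network size and $k$, or computing the three best is NP-hard. The criterion is explicit (Theorem 4).
- **Any number of states, generic finite-valued tables.** Either the $k$ best can be computed in polynomial time, or computing the best is NP-hard (Theorem 5).

The algorithm behind the first result also applies directly to Bayesian networks without evidence. Fix any finite set of positive conditional probability tables, each taking its largest value only when the node and its parents are nominal. Then the $k$ most probable instantiations can be computed in polynomial time, whatever the graph (Theorem 2).

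We develop this algorithm in two stages. Section 2 shows that, for repairable tables, multiplying a cost threshold by a constant increases the number of instantiations below it only polynomially. Section 3 turns that fact into a search procedure. Section 4 bounds the running time and shows that its form is necessary. Sections 5 and 6 prove the two dichotomies. Section 7 covers earlier work, and Section 8 lists what remains open.

## 2 COUNTING THE INSTANTIATIONS BELOW A THRESHOLD

### 2.1 WHAT ARE THE TABLES?

A network $B$ has variables $1,\dots,n$ with states in a set $D$ of size $q\ge2$. One state, written $0$, is *nominal*. Each table has a *scope*, which is a tuple of at most $r$ variables. It assigns a real or infinite cost to each *row*, i.e., each tuple of states for the scope. We assume that some row has finite cost.

The cost $E(x)$ of an instantiation $x\in D^n$ is the sum of its table costs, and $x$ is *feasible* if $E(x)<\infty$. To compute the *$k$ best* instantiations is to list $k$ feasible ones in order of cost, so that no omitted instantiation is cheaper than a listed one. If fewer than $k$ are feasible, we list them all.

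The tables are given either as rational costs or, for a Bayesian network, as rational probabilities $p$ with cost $-\log_2p$. In both cases two instantiations can be compared exactly in polynomial time. We write $Size(B)\ge n$ for the length of the input in bits.

The *penalty* of a row is its cost minus the least cost in its table. Let $Opt(f)$ be the set of rows of $f$ with penalty zero, and $Feas(f)$ the set with finite penalty. The *spread* of $f$ is the ratio of its largest to its smallest positive finite penalty, or 1 if it has none. Scaling a table by a positive weight leaves its spread unchanged.

Let $R$ be a set of rows. Two positions $i,j$ are *linked* in $R$ if the state of each determines the state of the other:

$$s_i=t_i\iff s_j=t_j\qquad\text{for all }s,t\in R.$$

This partitions the positions into classes. We call $R$ **repairable** if it is nonempty and, in any row of $R$, resetting all positions of one class to $0$ gives a row of $R$. It follows that any union of classes can be reset, and that the all-zero row is in $R$. A table $f$ is repairable if $Opt(f)$ and $Feas(f)$ both are.

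Here are three examples.

1. A positive conditional probability table is repairable if its largest entry occurs only in the all-nominal row. For instance, a component may fail with probability 0.01 when its supply works and 0.9 when it does not. Repairing that component alone can then make an instantiation *less* probable.
2. A finite-valued table is repairable if its optimal rows are exactly the constant rows. This covers graph cuts, Potts interactions, and hyperedges with arbitrary positive costs for being split.
3. A nonempty set of rows is repairable if it is closed under resetting single positions. An example is the constraint that certain failure modes do not occur together.

For the rest of this section we use a simplified cost. Suppose we have constraints $j=1,\dots,m$, each with a scope of length at most $r$, a repairable set $R_j$, and a weight $w_j\in(0,\infty]$. Let $V(x)$ be the total weight of the constraints that $x$ violates. For finite $\lambda\ge 0$ put

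$$\mathcal F_\lambda=\{x:V(x)\le\lambda\},\qquad N(\lambda)=|\mathcal F_\lambda|.$$

Our goal is to bound $N(\alpha\lambda)$ in terms of $N(\lambda)$.

### 2.2 WHERE DOES A LIST BRANCH?

We first replace instantiations by objects that are easier to take apart. Let $\mathcal F\subseteq D^n$. A set $A$ of variables is a *branching set* of $\mathcal F$ if some nonempty $\mathcal G\subseteq\mathcal F$ has the following property. Every prefix of length $u-1$ occurring in $\mathcal G$ has exactly two extensions to length $u$ in $\mathcal G$ if $u\in A$, and exactly one otherwise. We call $\mathcal G$ a *witness* for $A$.

Let $Br(\mathcal F)$ be the collection of branching sets. Pruning a witness shows that this collection is closed under subsets. For binary variables these are the order-shattered sets of Anstee *et al.* [2002], and the following count is theirs.

We claim that

$$|Br(\mathcal F)|\le|\mathcal F|\le\sum_{A\in Br(\mathcal F)}(q-1)^{|A|}.\tag{1}$$

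This is immediate when there are no variables. Otherwise, let $\mathcal F^c$ consist of the suffixes that follow state $c$ of variable 1. For $A\subseteq\{2,\dots,n\}$, let $\mu(A)$ count the states $c$ with $A\in Br(\mathcal F^c)$. Then $A\in Br(\mathcal F)$ exactly when $\mu(A)\ge1$, and $A\cup\{1\}\in Br(\mathcal F)$ exactly when $\mu(A)\ge2$. Writing brackets for indicators, every integer $0\le\mu\le q$ satisfies

$$[\mu\ge1]+[\mu\ge2]\;\le\;\mu\;\le\;[\mu\ge1]+(q-1)[\mu\ge2].$$

Sum the left inequality over $A$, and sum the right one with weights $(q-1)^{|A|}$. Induction applied to the sets $\mathcal F^c$ then gives (1).

Closure under subsets gives $2^{|A|}\le|Br(\mathcal F)|$ for each branching set $A$. Substituting in (1), we obtain:

**Lemma 1.** *Every $\mathcal F\subseteq D^n$ satisfies $|Br(\mathcal F)|\le|\mathcal F|\le|Br(\mathcal F)|^{\log_2(2q-2)}$.*

### 2.3 SEPARATING THE FAILURES

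Let $A$ be a branching set of $\mathcal F_\Lambda$, with witness $\mathcal G$. The members of $\mathcal G$ may depend on the branch choices in a complicated way. We will build a new witness in which each $a\in A$ switches its own group of variables on or off.

**Forming the groups.** At every branching, at least one of the two states is not nominal. We can therefore choose $z\in\mathcal G$ with $z_a\ne0$ for all $a\in A$.

Draw $X$ and $X'$ independently and uniformly from $\mathcal G$. This amounts to tossing a fair coin at each branching. Define a pseudometric on variables by

$$\ell(u,v)=\Pr[\text{exactly one of }X_u\ne X'_u\text{ and }X_v\ne X'_v\text{ holds}].$$

Suppose $a\in A$ and $u<a$. We have $X_u=X'_u$ with probability at least $1/q$. Given $X'$ and the first $a-1$ states of $X$, the state $X_a$ is uniform on two values. It therefore differs from $X'_a$ with probability at least $1/2$. With $\delta=1/(4q)$, this shows that

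$$\ell(u,a)\ge2\delta\qquad(a\in A,\ u<a).\tag{2}$$

Choose $\theta$ uniformly from $(0,\delta)$, and let

$$Y_a=\{u:\ell(u,a)<\theta\}\qquad(a\in A).$$

By (2), each variable is at distance less than $\delta$ from at most one member of $A$. Hence the groups $Y_a$ are disjoint. Also by (2), the first variable of $Y_a$ is $a$.

For $S\subseteq A$, let $y^S$ agree with $z$ on $\bigcup_{a\in S}Y_a$ and be zero elsewhere. The first $u$ states of $y^S$ determine, and are determined by, $S\cap\{1,\dots,u\}$. Consequently, for every $A'\subseteq A$, the family $\{y^S:S\subseteq A'\}$ branches exactly at $A'$.

**Bounding the cost.** Call a pair of variables *split* if some $Y_a$ contains exactly one of them. Call a constraint *spoiled* if $z$ violates it, or if the variables at two of its linked positions are split. On an unspoiled constraint, $y^S$ is obtained from $z$ by resetting a union of classes. So every $y^S$ satisfies every unspoiled constraint.

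Let $p_j$ be the probability that $X$ violates constraint $j$, and let $u,v$ occupy linked positions of it. If both $X$ and $X'$ satisfy the constraint, they differ at $u$ exactly when they differ at $v$. Thus $\ell(u,v)\le2p_j$.

Only one $a$ can ever have $u\in Y_a$. For that $a$, having $u\in Y_a$ and $v\notin Y_a$ requires $\ell(u,a)<\theta\le\ell(v,a)$. This interval has length at most $\ell(u,v)$. Adding the symmetric case gives

$$\Pr[u,v\text{ are split}]\le 2\ell(u,v)/\delta\le16q\,p_j.$$

It suffices to examine at most $r-1$ pairs per constraint, by pairing each position with the first position of its class.

A constraint of infinite weight has $p_j=0$ and is never spoiled. Over the other constraints, $\sum_jw_jp_j\le\Lambda$, and we also have $V(z)\le\Lambda$. The expected spoiled weight is therefore at most

$$\Lambda+16q(r-1)\Lambda\le16qr\Lambda.$$

Fix a $\theta$ for which the spoiled weight is within this bound.

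Let $\gamma_a$ be the weight of the spoiled constraints whose scope meets $Y_a$. A scope meets at most $r$ groups, so $\sum_a\gamma_a\le16qr^2\Lambda$. Any constraint violated by $y^S$ is spoiled. Its scope also meets some $Y_a$ with $a\in S$, since the all-zero row satisfies it. Hence $V(y^S)\le\sum_{a\in S}\gamma_a$, and we have proved:

**Lemma 2.** *Let $A\in Br(\mathcal F_\Lambda)$. There are numbers $\gamma_a\ge0$ $(a\in A)$, with sum at most $16qr^2\Lambda$, such that for every $\lambda$, each $A'\subseteq A$ with $\sum_{a\in A'}\gamma_a\le\lambda$ belongs to $Br(\mathcal F_\lambda)$.*

### 2.4 COMBINING THE PIECES

Let $\lambda>0$, $\alpha\ge1$ and $g=\lceil16qr^2\alpha\rceil$. Take $A\in Br(\mathcal F_{\alpha\lambda})$, with the weights of Lemma 2. Scan $A$, closing the current block as soon as its weight exceeds $\lambda$. Fewer than $16qr^2\alpha$ blocks are closed, so there are at most $g$ blocks in all.

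By Lemma 2, each block is a member of $Br(\mathcal F_\lambda)$ together with at most one more variable. Allowing empty blocks, we get

$$|Br(\mathcal F_{\alpha\lambda})|\le\big((n+1)\,|Br(\mathcal F_\lambda)|\big)^g.$$

Lemma 1 converts both sides back into counts of instantiations.

**Theorem 1.** *For weighted repairable constraints with scopes of length at most $r$, and for all $\lambda>0$ and $\alpha\ge1$,*

$$N(\alpha\lambda)\le\big((n+1)N(\lambda)\big)^{\lceil16qr^2\alpha\rceil\log_2(2q-2)}.$$

For the cuts of an undirected weighted graph, this reads $N(\alpha\lambda)\le((n+1)N(\lambda))^{\lceil128\alpha\rceil}$. If the graph is connected and $\lambda$ is half its minimum cut, then $N(\lambda)=2$. We recover, with a worse constant, the $n^{O(\alpha)}$ bound on near-minimum cuts [Karger and Stein, 1996]. Theorem 1 applies at every higher threshold as well.

Some restriction on the constraints is needed. Take binary variables with hard constraints $x_1\ge x_u\ge x_n$ for $1<u<n$, and charge 2 when $x_1\ne x_n$. Then $N(1)=2$, while $N(2)=2^{n-2}+2$.

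## 3 COMPUTING THE BEST INSTANTIATIONS

Let $B$ have repairable tables of spread at most $\rho$, where $\rho$ is a positive integer. Subtracting a constant from each table, we may take $E$ to be the sum of the penalties.

Replace each table $f$ by two constraints. The first is $Feas(f)$, with infinite weight. The second is $Opt(f)$, with a rational weight between one half of the smallest positive finite penalty of $f$ and that penalty. We omit it if there is no such penalty. These weights can be computed in polynomial time, and the resulting function $V$ satisfies

$$V(x)\le E(x)\le2\rho V(x).\tag{3}$$

We will list instantiations in order of $V$, continue for a constant factor past the $k$th value, and then sort by $E$.

### 3.1 A BOUND FOR PARTIAL INSTANTIATIONS

For a prefix $\pi$, consider the usual local linear program. It has a distribution $b_u$ on $D$ for each variable. It also has a distribution $b_j$ on the rows of each constraint, whose marginal at each position is the corresponding $b_u$. Variables fixed by $\pi$ have point masses.

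Write $p_j=1-b_j(R_j)$. We require $p_j=0$ when $w_j=\infty$, and minimize $\sum_jw_jp_j$ over the remaining constraints. Let $L(\pi)$ be the optimum, or $\infty$ if the program is infeasible.

The bound $L$ is computable in polynomial time. It does not decrease when $\pi$ is extended, and it equals $V$ on complete instantiations. We now show that it is accurate to a constant factor.

Take an optimal solution, and draw $\theta$ uniformly from $(1-\frac1{2r},1)$. Give variable $u$ the state $c$ if $b_u(c)>\theta$, and give it $0$ if there is no such state. This is well defined because $\theta>1/2$, and the result extends $\pi$.

Consider a constraint with $p_j<1/2$. Call a state *dominant* at a position if its marginal exceeds $1-\frac1{2r}$. A row drawn from $b_j$ misses some dominant state with probability at most $1/2$. Hence some $t\in R_j$ has all the dominant states. The rounded row equals $t$ at the positions $u$ with $b_u(t_u)>\theta$, and is zero elsewhere.

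If positions $u,v$ are linked, a row of $R_j$ agrees with $t$ at $u$ exactly when it agrees at $v$. Therefore $|b_u(t_u)-b_v(t_v)|\le p_j$, and $\theta$ separates the two values with probability at most $2rp_j$. If no linked pair is separated, the rounded row lies in $R_j$. So the constraint is violated with probability at most $2r(r-1)p_j$, and never if $p_j=0$.

When $p_j\ge1/2$, the violation probability is trivially at most $2p_j$. Summing over the constraints gives:

**Lemma 3.** *If $L(\pi)<\infty$, then $\pi$ has a complete extension $x$ with $V(x)\le2r^2L(\pi)$.*

### 3.2 THE SEARCH

---

**begin Compute-best-instantiations**$(B,k)$

1. Place the empty prefix in a priority queue. Let $S$ be an empty list.
2. While the queue is not empty:

   (a) Remove a prefix $\pi$ of least $L(\pi)$, preferring longer prefixes in ties.

   (b) If $|S|\ge k$ and $L(\pi)>2\rho\lambda$, go to Step 3.

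   (c) If $\pi$ is incomplete, insert each of its one-variable extensions that has finite $L$.

   (d) If $\pi$ is complete, append it to $S$. If it is the $k$th member, set $\lambda=V(\pi)$, and go to Step 3 if $\lambda=0$.

3. Sort $S$ by $E$ and return its first $k$ members.

**end Compute-best-instantiations**

Figure 1: The enumeration algorithm for repairable tables.

---

The algorithm is shown in Figure 1. At the start of each iteration, every feasible $x\notin S$ has a prefix in the queue with bound at most $V(x)$. Instantiations therefore enter $S$ in order of $V$.

There are three ways to reach Step 3.

- If the queue empties, $S$ contains every feasible instantiation.
- If we stop with $\lambda=0$, then $S$ has $k$ members of cost zero.
- If we stop in Step 2(b), every omitted $x$ has $E(x)\ge V(x)>2\rho\lambda$. By (3), the first $k$ members of $S$ have cost at most $2\rho\lambda$.

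The answer is correct in each case.

The number $k$ need not be known in advance. We can run the algorithm for $k=1,2,4,\dots$, each time reporting in order the instantiations not reported before. This also applies to the algorithms of Sections 5 and 6.

## 4 COMPLEXITY OF THE FULL ALGORITHM

### 4.1 AN UPPER BOUND

Each iteration solves at most $q$ linear programs, so it is enough to count iterations.

Suppose fewer than $k$ instantiations are feasible. By Lemma 3, every queued prefix extends to one of them, so there are at most $(n+1)k$ iterations.

Suppose next that $\lambda=0$. By Lemma 3, an incomplete prefix of bound zero has a child of bound zero. The tie rule then produces a new member of $S$ within every $n+1$ iterations.

Finally suppose that $\lambda>0$, so that $N(\lambda/2)<k$. Every removed prefix except possibly the last has $L(\pi)\le2\rho\lambda$. By Lemma 3 there are at most $(n+1)N(4r^2\rho\lambda)$ such prefixes. Theorem 1, with threshold $\lambda/2$ and $\alpha=8r^2\rho$, bounds this by

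$$(n+1)\big((n+1)k\big)^{128qr^4\rho\log_2(2q-2)}.$$

**Theorem 2.** *Fix $q$ and $r$. If all tables of $B$ are repairable and have spread at most $\rho$, the $k$ best instantiations can be computed in time $(Size(B)\,k)^{O(\rho)}$. The graph of $B$ and the relative scales of its tables are unrestricted.*

### 4.2 POLYNOMIAL DELAY AND EVIDENCE NODES

One might hope for *polynomial delay*, meaning time polynomial in $Size(B)$ alone between successive instantiations. We now rule this out under the Exponential Time Hypothesis (ETH). By the sparsification lemma, ETH gives a constant $\eta>0$ such that 3-SAT with $v$ variables and $m$ clauses has no $O(2^{\eta(v+m)})$ algorithm [Impagliazzo *et al.*, 2001].

Fix an integer $H\ge3$. Given a formula, put $s=v+m$ and build a binary Bayesian network as follows.

- A root $Z$ equals 1 with probability $1/4$.
- Each formula variable has a node with parent $Z$. Each clause has a node whose parents are $Z$ and the variables of the clause.
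- If $Z=0$, every other node equals 1 with probability $2^{-H}$.
- If $Z=1$, the variable nodes are uniform. A clause node equals 0 with probability $3/4$ if its clause is satisfied, and $1/2$ otherwise.

Only finitely many tables are used, and all are positive. Their optimal rows are those in which $Z$ and the node itself are zero, so they are repairable. Every positive penalty lies between $\log_2(7/6)>1/5$ and $H$. The spread is thus at most $5H$.

An instantiation with $Z=1$ has probability at most

$$p^*=\tfrac14\,2^{-v}\left(\tfrac34\right)^m\ge2^{-(s+2)}.$$

Equality holds exactly when the variable nodes satisfy the formula and all clause nodes are zero.

An instantiation with $Z=0$ and $t$ ones has probability at most $2^{-Ht}$. It can reach $p^*$ only if $t\le(s+2)/H$. Put

$$k=1+\sum_{t\le(s+2)/H}\binom st\le1+2^{(s+2)h(1/H)},$$

where $h$ is the binary entropy function. The formula is satisfiable exactly when the $k$ best instantiations include one with $Z=1$ and probability $p^*$. Since $h(1/H)\le2(\log_2H)/H$, we conclude:

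**Theorem 3.** *Assume ETH. For each integer $H\ge3$ there is a finite set of positive, repairable, binary conditional probability tables, with at most four parents and spread at most $5H$, with the following property. For no $c<\eta H/(2\log_2H)$ can the $k$ best instantiations of Bayesian networks over these tables be computed in time $k^c\,Size(B)^{O(1)}$. In particular, polynomial delay is impossible for large $H$.*

Under ETH, then, the exponent of $k$ in Theorem 2 has the right dependence on $\rho$ up to a logarithmic factor.

The construction has two further consequences that need no hypothesis. With the single evidence node $Z=1$, finding the best instantiation is NP-hard, so Lawler's condition fails for these tables. And if $H$ may grow to $s+3$, then $k=2$. Without a bound on the spread, computing the two best instantiations is therefore NP-hard.

## 5 ARBITRARY TABLES OVER BINARY VARIABLES

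Let $\Gamma$ be a finite set of tables with costs in $\mathbb Q\cup\{\infty\}$. A *network over $\Gamma$* is a sum of tables from $\Gamma$, each with an arbitrary scope and a nonnegative rational weight. Scopes may repeat variables, and $0\cdot\infty=\infty$. This is the standard definition of a valued constraint satisfaction problem. The hardness statements in this section and the next refer to such networks.

Let $D=\{0,1\}$. A tuple of operations $(g_1,\dots,g_p)$, each with $p$ arguments, is a *multimorphism* of $\Gamma$ if

$$\sum_{i=1}^pf\big(g_i(t^1,\dots,t^p)\big)\le\sum_{i=1}^pf(t^i)$$

for every $f\in\Gamma$ and all rows $t^1,\dots,t^p$. The operations act position by position. Write $\mathrm{maj}$ and $\mathrm{xor}$ for ternary majority and parity, and consider two conditions.

**(M)** $\Gamma$ has one of the multimorphisms $(\min,\min)$, $(\max,\max)$, $(\min,\max)$, $(\mathrm{maj},\mathrm{maj},\mathrm{maj})$, $(\mathrm{xor},\mathrm{xor},\mathrm{xor})$ or $(\mathrm{maj},\mathrm{maj},\mathrm{xor})$.

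**(R)** Possibly after exchanging 0 and 1 throughout $\Gamma$, all the sets $Opt(f)$ and $Feas(f)$ are closed under $(s,t)\mapsto s\wedge\neg t$.

We use two published results.

- Under (M), a best instantiation can be found in polynomial time [Cohen *et al.*, 2006].
- If a finite $\Gamma$ satisfies neither (M) nor (R), finding a best instantiation among those that use both states is NP-hard [Fulla *et al.*, 2018]. In that paper's terms, (R) says that $\Gamma$ or its complement is EDS ("essentially a downset").

Suppose (M) holds. A table that clamps one variable has all six multimorphisms, so optimization remains polynomial under clamping. Lawler's method then gives polynomial delay.

Suppose (R) holds, and let $R$ be one of the sets $Opt(f)$ or $Feas(f)$. We show that $R$ is repairable. It contains $s\wedge\neg s=0$, so two positions are linked exactly when they are equal in every row.

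Fix $s\in R$, and regard rows as sets of positions. The rows of $R$ contained in $s$ include $s$ and are closed under difference, so they form a Boolean algebra. This algebra contains $s\wedge\neg t$ for every $t\in R$, and therefore separates any two unlinked positions of $s$. Its atoms are thus the classes contained in $s$. Removing one of these from $s$ leaves a row of $R$, and resetting any other class changes nothing. Hence $R$ is repairable. Since $\Gamma$ is finite, its spread is bounded and Theorem 2 applies.

Suppose neither condition holds. Only two instantiations fail to use both states. So if any feasible instantiation uses both, the three best include a best one that does. This completes the classification.

**Theorem 4.** *Let $\Gamma$ be a finite set of tables over $\{0,1\}$ with costs in $\mathbb Q\cup\{\infty\}$. If $\Gamma$ satisfies (M) or (R), the $k$ best instantiations of any network $B$ over $\Gamma$ can be computed in time polynomial in $Size(B)$ and $k$. Otherwise, computing the three best instantiations is NP-hard.*

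## 6 GENERIC TABLES OVER MANY STATES

Now let $D$ be any finite set, and let $\Gamma$ be a nonempty finite set of tables with finite costs. In probabilistic terms, all factors are positive. We show that, apart from exceptional $\Gamma$, ranking is polynomial unless optimization is NP-hard.

### 6.1 WHICH STATES ARE NEEDED?

Say that a nonempty $C\subseteq D$ *suffices* for $\Gamma$ if every network over $\Gamma$ has a best instantiation in $C^n$. This holds exactly when there is a distribution $\omega$ on maps $e:D\to C$ such that

$$\sum_e\omega(e)f(e(t))\le f(t)\qquad\text{for all }f\in\Gamma\text{ and all rows }t.\tag{4}$$

Given (4), we can apply a random $e$ to a best instantiation without raising its expected cost. Conversely, take any rational weights $w_{f,t}\ge0$. Form the network whose variables are the elements of $D$, with table $f$ on scope $t$ at weight $w_{f,t}$. The identity map is one of its instantiations. If $C$ suffices, some $e:D\to C$ therefore has $\sum w_{f,t}(f(e(t))-f(t))\le0$. This extends to real weights by continuity, and the minimax theorem gives (4).

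Fix $D$, the number of tables and their arities, and view $\Gamma$ as a real vector of entries. Call $\Gamma$ **generic** if both of the following hold.

- The entries within each table are distinct.
- The collection of sets that suffice is unchanged by all sufficiently small perturbations of $\Gamma$.

By (4) and the Tarski–Seidenberg theorem, whether $C$ suffices is determined by the signs of finitely many nonzero polynomials in the entries. Away from their zeros, these signs are locally constant. All non-generic $\Gamma$ therefore lie in the zero set of a single nonzero polynomial.

Let $\Gamma$ be generic and rational, and let $C$ be a smallest set that suffices. If $|C|>1$, then for each $a\in C$ some network uses $a$ in all its best instantiations over $C$. That is, the restriction of $\Gamma$ to $C$ is a *core*. For a finite-valued core, optimization is either NP-hard, or polynomial even under clamping [Thapper and Živný, 2016; Huber *et al.*, 2014]. If $|C|=1$, the second alternative holds trivially.

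In the first case optimization over $\Gamma$ is NP-hard too, since the optimal costs agree. Assume the second case. Lawler's method then ranks the instantiations in $C^n$, and it remains to handle the other states.

Subtract a small $\varepsilon>0$ from the cost of every row that contains a state outside $C$. By genericity $C$ still suffices. So some $\omega$ satisfies, for the original tables,

$$\sum_e\omega(e)f(e(t))\le f(t)-\varepsilon\,[t\text{ contains a state outside }C].\tag{5}$$

We claim that every $e$ in the support of $\omega$ fixes $C$ pointwise. By (5), each such $e$ maps best instantiations to best instantiations. Thus $e(C)$ suffices, and minimality implies that $e$ permutes $C$.

Take any table, and order its rows over $C$ by cost. Suppose every $e$ in the support fixes all rows before $t$. Each $e$ then sends $t$ to itself or to a strictly more costly row, and (5) excludes the latter. By induction all these rows are fixed, which proves the claim.

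Let $d(u)$ be the total weight of the tables whose scope contains $u$, and let $d(U)=\sum_{u\in U}d(u)$. For an instantiation $x$, put $U_x=\{u:x_u\notin C\}$. The tables meeting $U_x$ have total weight at least $d(U_x)/r$. Summing (5) over the network, we find $y\in C^n$ such that

$$y\text{ agrees with }x\text{ outside }U_x,\qquad E(y)\le E(x)-\frac{\varepsilon}{r}\,d(U_x).\tag{6}$$

### 6.2 RESTORING THE OTHER STATES

If $k>2^n$, exhaustive enumeration takes polynomial time, so assume $k\le2^n$. Use Lawler's method to compute two lists:

- the $k$ best instantiations $y_1,y_2,\dots$ in $C^n$, or all of them if there are fewer than $k$;
- the $k$ sets $U$ of variables with least $d(U)$.

Note that $y_1$ is best in all of $D^n$. Let $\sigma$ be the largest value of $d$ in the second list. Let $M\ge\varepsilon$ bound the difference between any two entries of a table in $\Gamma$.

For each listed $U$, change $y_1$ on exactly the variables of $U$. This gives $k$ distinct instantiations of cost at most $E(y_1)+M\sigma$. If $\sigma=0$ they are all optimal, and we are done.

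Otherwise put $\beta=rM/\varepsilon\ge1$, a constant depending only on $\Gamma$, and let

$$\mathcal U=\{U:d(U)\le\beta\sigma\}.$$

Fewer than $k$ sets have $d(U)<\sigma$. Scan a member of $\mathcal U$, closing a block whenever its weight reaches $\sigma$. This yields at most $\lfloor\beta\rfloor+1$ blocks, each consisting of a set of weight below $\sigma$ and at most one more variable. Hence

$$|\mathcal U|\le((n+1)k)^{\lfloor\beta\rfloor+1}.$$

The family $\mathcal U$ is closed under subsets. It can therefore be listed by depth-first search, and each member satisfies $q^{|U|}\le|\mathcal U|^{\log_2q}$.

Let $S$ contain every instantiation that agrees with some $y_i$ outside some $U\in\mathcal U$. We can build $S$ in polynomial time. Consider any $x\notin S$.

- Suppose $E(x)>E(y_1)+M\sigma$. Then the $k$ modifications of $y_1$ described above belong to $S$ and are cheaper than $x$.
- Suppose instead that $E(x)\le E(y_1)+M\sigma$, and take $y$ from (6). Since $E(y)\ge E(y_1)$, we have $U_x\in\mathcal U$. As $x\notin S$, the instantiation $y$ is not in the first list. That list therefore has $k$ members, all in $S$, and each costs at most $E(y)\le E(x)$.

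In both cases $S$ has $k$ members at least as good as $x$. Sorting $S$ thus solves the problem.

**Theorem 5.** *Let $\Gamma$ be a generic finite set of tables with finite rational costs, over any finite set of states. Either finding one best instantiation of a network over $\Gamma$ is NP-hard, or the $k$ best instantiations can be computed in time polynomial in $Size(B)$ and $k$.*

Genericity cannot be dropped. Consider the table on three binary variables that charges 1 for odd parity and 0 for even parity. The all-zero instantiation is always best. However, the table satisfies neither (M) nor (R), so computing the three best is NP-hard.

## 7 RELATED WORK

The algorithms of [Srinivas and Nayak, 1996], [Nilsson, 1998] and [Eppstein and Kurz, 2017] restrict the graph. [Lawler, 1972] and the ranking of graph cuts in [Vazirani and Yannakakis, 1992] rely on optimization under clamping. Best-first search for probable instantiations appears in [Poole, 1993] and [Dechter *et al.*, 2012]. Figure 1 is a search of that familiar kind, and what is new is the bound on its running time. [Creignou *et al.*, 2011] classify hard Boolean constraints by whether their solutions can be listed efficiently in order of Hamming weight.

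The closest work is [Fulla *et al.*, 2018]. That paper discovered class (R) and proved the hardness result used in Theorem 4. It also introduced the strategy of approximating the cost by a generalized cut function, listing near-optimal solutions and evaluating them exactly. Its counting bound concerns solutions within a constant factor of the best nonconstant one. [Matl and Živný, 2020] carry that strategy to certain tables with more states. The $k$th instantiation can cost arbitrarily more than the best nonconstant one, so ranking needs a bound that holds at every threshold. Theorem 1 supplies it.

The proof of Theorem 1 combines order shattering [Anstee *et al.*, 2002] with ball growing, a standard device in cut problems [Garg *et al.*, 1996]. Lemma 3 adapts the threshold rounding used for implicative hitting set constraints [Khanna *et al.*, 2001]. Distributions satisfying (4) are the unary fractional polymorphisms of [Thapper and Živný, 2016]. [Capelli and Strozecki, 2019] used ETH and padding to separate the exponents of incremental enumeration. Theorem 3 obtains a similar separation for ranking Bayesian networks with fixed tables.

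## 8 CONCLUSION

We have classified the complexity of computing the $k$ best instantiations for every finite set of rational cost tables over binary variables, and for generic finite-valued tables over any number of states. Both classifications contain tractable cases in which optimization under clamping is NP-hard. They include models of dependent component failure on arbitrary graphs.

The exponents in our bounds are large. We have not implemented the algorithms and make no claim about their practical speed.

Two problems remain open. The first is to classify the remaining tables over three or more states, namely those that are not generic or have infinite costs. Theorem 2 handles the repairable ones. The second is to determine exactly which tractable sets of tables allow polynomial delay.
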